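\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Screening Maxmin Experts with a Single Contract\\ and the Least Liability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Two risk-neutral experts forecast one draw from a finite set of states. Barreras and Riascos showed that an uninformed expert, who assumes the worst about the odds and about his rival's report, can be screened by a contract fitted to the odds he finds plausible. We show that no fitting is needed. Consider contracts that elicit the truth from informed experts and guarantee them one unit in expectation. For each cap on losses, a single such contract screens every uninformed expert whom any of them screens under that cap. Without a cap, a single contract screens all uninformed experts. We find the least cap exactly for two states, and within a factor independent of the number of states in general. For Bayesian experts who expect an informed and honest rival, not knowing the prior raises the required cap from $L$ to $(1+o(1))L\ln L$.
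\end{abstract}

\section{Introduction}
\noindent A tester, Alice, wants to buy a probabilistic forecast and is approached by two candidates. She would like to post terms that attract a candidate who knows the odds, make him report them, and drive away one who does not. She will observe a single outcome. She does not know what an uninformed candidate believes, and there may be a limit to what she can collect from him.

With one candidate the obstacles are well understood. Foster and Vohra \cite{FV} show that calibration can be achieved without knowledge of the process. Olszewski and Sandroni \cite{OS07} show that a contract acceptable to all informed experts is also acceptable to an uninformed one. Positive results change the problem: Babaioff et al.\ \cite{BBLR} restrict the odds to a non-convex set, Sandroni \cite{San} asks only that uninformed experts do no harm, and Whitmeyer and Zhang \cite{WZ} take expertise to be the ability to learn.

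With several candidates, forecasts can be compared. Al-Najjar and Weinstein \cite{AW} and Feinberg and Stewart \cite{FS} construct comparative tests, and Olszewski and Sandroni \cite{OS09} establish limits of such tests. The work closest to ours is by Barreras and Riascos \cite{BR}. They pay each expert his Brier score \cite{Brier}, less that of his rival, plus a bonus. An uninformed maxmin expert declines if the bonus is small relative to his set $\Theta$ of plausible odds. As they point out, the contract therefore depends on $\Theta$. It also requires large stakes: the ratio of the worst loss to the bonus grows like the inverse square of the Euclidean radius of $\Theta$.

We improve their theorem in both respects. Normalize the expected pay guaranteed to an informed expert to one, and call the cap on losses the \emph{liability}. First, for each liability there is one contract that screens every set $\Theta$ that can be screened with that liability. With unlimited liability, one contract screens every $\Theta$ with at least two points. Second, the least liability $L^*(\Theta)$ satisfies
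\[
\frac1{\rho(\Theta)}\le L^*(\Theta)+1\le \frac6{\rho(\Theta)},\qquad \rho(\Theta)=1-\sum_s\min_{p\in\Theta}p(s),
\]
for any finite number of states, and has a closed form for two states. Third, the first conclusion fails for Bayesian experts facing an informed and honest rival. We determine the extra liability they require, including the leading constant.

Several of our tools come from elsewhere. Menus of bets on single states appear in the limited liability contracts of Papireddygari and Waggoner \cite{PW}, and Hartline et al.\ \cite{HLSW} treat the choice of a scoring rule as a mechanism design problem. Both papers concern incentives to acquire information. The idea of leaving a maxmin agent unsure which payment rule applies is due to work on ambiguous mechanisms and contracts \cite{DKM,DFPS}; here the rival's forecast selects the rule. We also adapt the optimality of posted prices \cite{Mye,RZ}, the discounting argument for approximating menus \cite{MP}, and the random prices of robust monopoly pricing \cite{BS}. The versions we need are proved in the Appendix.

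\section{The Model}
We use the model of \cite{BR} and keep track of the size of payments. The set of states $S$ has $n\ge2$ elements, and $\Delta(S)$ is the set of distributions on it. For $y\in\mathbb R^S$ write $E^py=\sum_sp(s)y(s)$. The all-ones vector is $\one$, the indicator of state $s$ is $e_s$, and inequalities between vectors hold coordinatewise.

A \emph{contract} is a Borel map $C:\Delta(S)\times\Delta(S)\to\mathbb R^S$ such that $C(\cdot,g)$ is bounded below for each $g$. An expert who reports $f$ while his rival reports $g$ receives coordinate $s$ of $C(f,g)$ in state $s$. Both experts are offered the same contract, and each evaluates it for the case in which the other takes part. They are risk neutral, and declining yields zero.

An informed expert knows the true odds. A contract is \emph{admissible} if, for all $f$, $g$ and $f'\neq f$,
\begin{align}
E^fC(f,g)&\ge1,\label{IR}\\
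E^fC(f,g)&>E^fC(f',g).\label{IC}
\end{align}
So an informed expert accepts, and strictly prefers the truth, whatever his rival says.\footnote{The definition in \cite{BR} asks only for a positive number in \eqref{IR}. The contract constructed there is admissible after division by its bonus. Some normalization is needed for a cap on losses to have content, since any bounded contract can be scaled down.} The contract has \emph{liability} $L\in[0,\infty]$ if no payment is below $-L$.

An uninformed expert is described by a closed set $\Theta\subseteq\Delta(S)$ with at least two points; the letter $\Theta$ always denotes such a set. He may draw his report from any $\xi\in\Delta(\Delta(S))$, and he uses the maxmin criterion \cite{GS}. His value is
\[
V_C(\Theta)=\sup_\xi\ \inf_{p\in\Theta,\ g\in\Delta(S)}\int E^pC(f,g)\dd\xi(f).
\]
We say that $\Theta$ \emph{rejects} $C$ if $V_C(\Theta)\le0$.\footnote{Letting the rival randomize, as in \cite{BR}, cannot raise the infimum, and leaves it unchanged when liability is finite.} A less fearful expert considers only a rival who is informed and honest. His value is
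\[
W_C(\Theta)=\sup_\xi\ \inf_{p\in\Theta}\int E^pC(f,p)\dd\xi(f)\ \ge\ V_C(\Theta),
\]
and we say that $\Theta$ \emph{firmly rejects} $C$ if $W_C(\Theta)\le0$. Finally, $L^*(\Theta)$ is the infimum of the liabilities of admissible contracts that $\Theta$ rejects. It measures what Alice needs when she knows $\Theta$.

\section{Main Result}
\begin{proposition}\label{p1}
For every $L\in[0,\infty]$ there is an admissible contract $U_L$ with liability $L$, depending only on $S$ and $L$, with the following properties.
\begin{enumerate}
\item[(a)] If $L<\infty$, then $V_{U_L}(\Theta)\le V_C(\Theta)$ for every $\Theta$ and every admissible $C$ with liability $L$. In particular, every $\Theta$ with $L^*(\Theta)<L$ rejects $U_L$.
\item[(b)] Every $\Theta$ rejects $U_\infty$.
\item[(c)] A convex $\Theta$ that rejects $U_L$ rejects it firmly.
\end{enumerate}
Convexity cannot be dropped from (c): no admissible contract is firmly rejected by all two-point sets.
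\end{proposition}

Part (b) reverses the order of the quantifiers in the main theorem of \cite{BR}. Part (a) says that learning $\Theta$ would not help Alice under any finite cap either.

The idea is as follows. Once the rival's report is fixed, a contract is a menu of bets. Countably many finite menus approximate everything that any menu can do against an uninformed expert. We let the rival's report select one of them, in such a way that each menu is selected somewhere on every segment of forecasts. An informed expert is content with all the menus, while an uninformed one must guard against the worst.

The contract $U_L$ is very discontinuous in the rival's report and is best seen as a benchmark. The next result evaluates this benchmark and shows that a simple contract comes close to it. Let
\[
\delta(\Theta)=\max_{p,q\in\Theta}\tfrac12\|p-q\|_1,\qquad \rho(\Theta)=1-\sum_{s\in S}\min_{p\in\Theta}p(s).
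\]
The first quantity is the diameter in total variation. The second is the complement of the Doeblin coefficient (see \cite{MS}), the mass that the plausible odds do not all have in common.

\begin{proposition}\label{p2}\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\eta<1$ and $2/\eta-1<L<\infty$. There is an explicit bounded admissible contract with liability $L$ that is firmly rejected by every $\Theta$ with $\delta(\Theta)>\eta$ or $\rho(\Theta)>3\eta$.
\item[(b)] For every $\Theta$,
\[
\frac1{\rho(\Theta)}\le L^*(\Theta)+1\le\min\left\{\frac2{\delta(\Theta)},\frac6{\rho(\Theta)}\right\}.
\]
\item[(c)] Suppose all odds in $\Theta$ are supported on the same two states. Let $a<b$ be the least and greatest probabilities they give to one of these states. Then
\[
L^*(\Theta)=\frac{1+2\sqrt{a(1-b)}}{b-a}.
\]
In particular, the bound $2/\delta(\Theta)$ is attained whenever $a+b=1$.
\item[(d)] Suppose \eqref{IC} is required only for $g=f$, that is, against an informed and honest rival. Then the lower bound in (b) still holds, and for each finite $L$ a single such contract with liability $L$ is firmly rejected whenever $L\ge1/\rho(\Theta)$.
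\end{enumerate}
\end{proposition}

The contract in (a) works like a bookmaker. The expert can keep his unit fee, or stake the fee and his entire liability on one state, at odds set by the rival's forecast less a margin. A small Brier term makes honesty strict. Against an informed rival every bet loses the margin in expectation. To avoid betting, the expert must give a forecast that nowhere exceeds the rival's by much. We show that when $\Theta$ is large, he fails to do so at least half the time under some plausible odds. By (d), if honesty is needed only against an informed rival, the least liability lies between $1/\rho(\Theta)-1$ and $1/\rho(\Theta)$.

The saving over \cite{BR} can be large. Their contract with bonus $\varepsilon$ has value $\varepsilon-r^2$, where $r$ is the radius of the smallest Euclidean ball containing $\Theta$.\footnote{For a two-point set, $r^2$ is a quarter of the squared distance between the points. The factor one half in the bonus printed in \cite{BR} should be adjusted accordingly; this does not affect their conclusion.} Its lowest payment is $\varepsilon-2$, so it needs liability $2/r^2-1$. If the probability of a binary event is known only to lie in $[0.49,0.51]$, this is $9999$, whereas $L^*=99$. If $\Theta$ consists of the distributions that are uniform on all states but one, it is $2n(n-1)-1$, whereas any liability above $5$ suffices in (a), for every $n$.

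Maxmin behavior is a strong assumption. Consider instead a \emph{Bayesian} expert, who has a prior $\mu$ over the odds and expects an informed and honest rival. He rejects a contract $C$ with finite liability if $\int E^pC(f,p)\dd\mu(p)\le0$ for every $f$. Call $\mu$ \emph{$L$-screenable} if he rejects some admissible contract with liability $L$. Let $\Lambda(L)$ be the infimum of the finite liabilities of admissible contracts that are rejected under all $L$-screenable priors at once.

\begin{proposition}\label{p3}
As $L\to\infty$, $\Lambda(L)=(1+o(1))L\ln L$, uniformly in $S$. Moreover, for large $L$ there are an admissible contract $D_L$ with liability $(1+o(1))L\ln L$, a number $c>0$ and a Borel map $f\mapsto f^\circ$ of $\Delta(S)$ to itself such that
\begin{equation}\label{dom}
E^pD_L(f,p)\le c\,E^pC(f^\circ,g)
\end{equation}
for all $p,f,g$ and every admissible $C$ with liability $L$.
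\end{proposition}

The contract $D_L$ averages the bookmaker's contract over margins of all scales. Inequality \eqref{dom} holds for each $p$ separately, so it also covers an expert who uses a set of priors. The logarithm is unavoidable because a Bayesian may attach a small probability to a large error or a larger probability to a small error, and one liability has to be divided among these scales.

\section{Conclusion}
A tester who can compare two forecasts loses nothing by not knowing the beliefs of an uninformed maxmin expert. What limits her is the loss she can impose, and the loss she needs is governed by the mass that his plausible odds do not share. Like \cite{BR}, we rely on the expert's fear that his rival may forecast better than he does. We have not determined the best constant in the bound $L^*(\Theta)+1\le6/\rho(\Theta)$; Proposition \ref{p2} places it between $2$ and $6$.

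\section{Appendix}
A \emph{rule} is a Borel map $x:\Delta(S)\to[0,\infty)^S$ such that $E^fx(f)\ge1$ and $E^fx(f)\ge E^fx(f')$ for all $f,f'$. It is \emph{strict} if the last inequality is strict for $f'\ne f$. A \emph{scheme} is a Borel map $X(f,g)$ such that each $X(\cdot,g)$ is a rule. Its \emph{loss} is $\lambda_X(f,p)=1-E^pX(f,p)$. A \emph{menu} $M$ is a finite list of nonnegative vectors beginning with $\one$. It defines a rule $x_M$, where $x_M(f)$ is the first entry that maximizes $E^f$.

We use two particular schemes. With $B(f)(s)=-\|f-e_s\|_2^2\in[-2,0]$, put $X^B(f,g)=\one+\frac12(B(f)-B(g))$. Its coordinates lie in $[0,2]$, and expanding the squares gives
\[
E^pX^B(f,g)=1+\tfrac12\left(\|p-g\|_2^2-\|p-f\|_2^2\right).
\]
So $X^B$ is a scheme with strict rules and nonnegative loss. For $\theta\in[0,1]$ and $\kappa>0$, the \emph{bookmaker's scheme} $X^{\theta,\kappa}(\cdot,g)$ is the rule of the menu consisting of $\one$ and the tickets $\frac{1-\theta}{g(s)+\kappa}e_s$, $s\in S$. It is bounded and jointly Borel in $(\theta,f,g)$. Each ticket has expectation at most $1-\theta$ under $g$. Hence the loss is nonnegative, and
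\begin{equation}\label{book}
\lambda_{X^{\theta,\kappa}}(f,p)\ge\theta\quad\text{unless}\quad(1-\theta)f\le p+\kappa\one.
\end{equation}
Finally, let $v(f,p)=1-\min_{s:f(s)>0}p(s)/f(s)$. This is the least $v\in[0,1]$ with $(1-v)f\le p$.

\begin{lemma}\label{basic}
Let $1\le K<\infty$.
\begin{enumerate}
\item[(i)] If $C$ is admissible with liability $K-1$, then $C=\one+K(X-\one)$ for a scheme $X$.
\item[(ii)] If $X$ is a scheme and $0<\gamma<1$, then $C=\one+K\big((1-\gamma)X+\gamma X^B-\one\big)$ is admissible with liability $K-1$, and $E^pC(f,p)\le1-(1-\gamma)K\lambda_X(f,p)$.
\item[(iii)] If $C$ satisfies \eqref{IR} and has liability $K-1$, then $E^pC(f,g)\ge1-Kv(f,p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from the definitions and the properties of $X^B$. In (iii), the vector $y=C(f,g)+(K-1)\one$ is nonnegative, so $E^py\ge(1-v(f,p))E^fy\ge(1-v(f,p))K$.
\end{proof}

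Fix $g_0\in\Delta(S)$. Let $\mathcal R$ consist of the rules $(1-\gamma)x_M+\gamma X^B(\cdot,g_0)$, where $M$ is a menu of rational vectors and $\gamma\in(0,1)$ is rational. This is a countable family of bounded strict rules.

\begin{lemma}\label{approx}
For every rule $x$, every $p\in\Delta(S)$ and every $\xi\in\Delta(\Delta(S))$,
\[
\inf_{z\in\mathcal R}\int E^pz(f)\dd\xi(f)\le\int E^px(f)\dd\xi(f).
\]
\end{lemma}
\begin{proof}
Let $\tau$ be the reciprocal of an integer larger than one. Choose $N$ with $\xi\{f:\|x(f)\|_\infty>N\}\le\tau$, and put
\[
G=\{f:\|x(f)\|_\infty\le N,\ E^px(f)\le1\},\qquad Y=x(G)\cup\{\one\}.
\]
For $y\in Y$, obtain $\hat y$ by rounding each coordinate of $y+\tau(1-E^py)\one$ down to a multiple of $\tau^2$. The vectors $\hat y$ are nonnegative, rational and finite in number, and $\one$ is unchanged. They form a menu $M$, and
\[
E^p\hat y\le E^py+\tau(1-E^py)\le\min\{1,E^py+\tau\}.
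\]

Let $f\in G$ and $y=x(f)$, and write $x_M(f)=\hat y_1$ with $y_1\in Y$. Since $E^f\hat y_1\ge E^f\hat y$,
\[
E^fy_1+\tau(1-E^py_1)\ge E^fy+\tau(1-E^py)-\tau^2.
\]
As $x$ is a rule, $E^fy_1\le E^fy$. Therefore $E^py_1\le E^py+\tau$, and $E^px_M(f)\le E^px(f)+2\tau$.

For $f\notin G$ we have $E^px_M(f)\le1$, while $E^px(f)>1$ except on a set of probability at most $\tau$. Thus $\int E^px_M\dd\xi\le\int E^px\dd\xi+3\tau$. Let $\gamma\to0$ in the definition of $\mathcal R$, and then $\tau\to0$.
\end{proof}

\begin{lemma}\label{label}
For every nonempty countable set $I$ there is a Borel map $\iota:\Delta(S)\to I$ that takes every value on every nondegenerate segment.
\end{lemma}
\begin{proof}
Let $\pi(g)$ be the largest prime dividing the reduced denominator of a rational coordinate of $g$, with $\pi(g)=2$ if there is no such prime. This map is Borel. We claim that on each nondegenerate segment it takes every sufficiently large prime as a value.

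Parametrize the segment by a nonconstant coordinate $t$. Every coordinate then has the form $\alpha t+\beta$. If $\alpha$ and $\beta$ are not both rational, that coordinate is rational for at most one rational $t$. These coordinates give finitely many exceptional values of $t$. For a large prime $k$, the range of $t$ contains a fraction $j/k\in(0,1)$, and this fraction is not exceptional. At that point, the only rational coordinates are those with $\alpha$ and $\beta$ rational. Their denominators involve only $k$ and a fixed finite set of primes, and the denominator of $t$ is $k$. So $\pi=k$ there when $k$ is large, which proves the claim.

Now compose $\pi$ with a map from the primes to $I$ that takes each value infinitely often.
\end{proof}

Given $\Theta$, write $m(s)=\min_{p\in\Theta}p(s)$ and choose $p_s\in\Theta$ with $p_s(s)=m(s)$. Also fix any $\bar p\in\Theta$.

\begin{lemma}\label{overlap}
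Let $h$ be a random vector in $\mathbb R^S$ whose coordinates sum to $1-\eta$, where $\eta>0$. If $\Pr(h\le p)>1/2$ for every $p\in\Theta$, then $\delta(\Theta)\le\eta$ and $\rho(\Theta)\le3\eta$.
\end{lemma}
\begin{proof}
Let $A_p$ be the event $h\le p$. For $p,q\in\Theta$ the events $A_p$ and $A_q$ intersect, so $\sum_s\min\{p(s),q(s)\}\ge1-\eta$. This gives $\delta(\Theta)\le\eta$.

Let $Z=\sum_s(\bar p(s)-h(s))^+$ and $A=A_{\bar p}\cup\bigcup_sA_{p_s}$. On $A_{\bar p}$ we have $Z=\eta$. On any $A_p$ we have $Z\le\sum_s(\bar p(s)-p(s))^++\eta\le2\eta$. Hence
\[
\mathbb E[Z;A]\le\eta\Pr(A_{\bar p})+2\eta\big(1-\Pr(A_{\bar p})\big)\le3\eta/2.
\]
On $A_{p_s}$, the term of $Z$ indexed by $s$ is at least $\bar p(s)-m(s)\ge0$. Hence also
\[
\mathbb E[Z;A]\ge\tfrac12\sum_s\big(\bar p(s)-m(s)\big)=\rho(\Theta)/2.\qedhere
\]
\end{proof}

Name two of the states $0$ and $1$, and identify $t\in[0,1]$ with the forecast $te_1+(1-t)e_0$. For $a<t$ and for $t<b$, respectively, put
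\[
\ell_a^+(t)=\frac{t-a}t,\qquad\ell_b^-(t)=\frac{b-t}{1-t}.
\]

\begin{lemma}\label{price}\leavevmode
\begin{enumerate}
\item[(i)] For $0\le a<t<b\le1$ there is a scheme $X$ with nonnegative loss such that $\lambda_X(f,a)=\ell_a^+(t)$ if $f(1)\ge t$, and $\lambda_X(f,b)=\ell_b^-(t)$ if $f(1)\le t$.
\item[(ii)] For every rule $x$, every $a\in[0,1)$ and every finite measure $\nu$ on $[a,1]$,
\[
\int\big(1-E^ax(t)\big)\dd\nu(t)\le\sup_{a<t\le1}\ell_a^+(t)\,\nu([t,1]).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $X(f,a)=e_1/t$ if $f(1)\ge t$, and $X(f,b)=(\one-e_1)/(1-t)$ if $f(1)\le t$. In all other cases put $X(f,g)=\one$. Each bet is assigned exactly when its expectation under $f$ is at least one, so $X$ is a scheme, and its losses are as stated.

(ii) If $a=0$, the integrand is at most one and is nonpositive at $t=0$, while the right side equals $\nu((0,1])$. So let $a>0$, and use the variable $w=\ell_a^+(t)\in[0,1-a]$, with $w=0$ at $t=a$. The forecast $a$ is the mixture of $t$ and $e_0$ with weights $1-w$ and $w$. Put $Q(w)=1-x(t)(0)\le1$ and $T(w)=1-E^ax(t)$. If $w'$ corresponds to $t'$, then
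\[
(1-w)\big(E^tx(t')-1\big)=wQ(w')-T(w').
\]
Since $x$ is a rule,
\[
u(w):=wQ(w)-T(w)=\max_{w'}\{wQ(w')-T(w')\}\ge0.
\]
Thus $Q$ is a nondecreasing, bounded selection of subgradients of the convex function $u$, and $u(w)-u(w')=\int_{w'}^wQ$. Integrating from the point where $Q$ becomes positive, and using $u\ge0$, gives $u(w)\ge\int_0^wQ^+$. With $w_z=\inf\{w:Q(w)>z\}$ it follows that
\[
T(w)\le wQ^+(w)-\int_0^wQ^+=\int_{\{z\in(0,1):\,Q(w)>z\}}w_z\dd z.
\]
Integrate against $\nu$ and exchange the integrals. Each $z\in(0,1)$ for which $\{Q>z\}$ is nonempty contributes at most $w_z\,\nu\{w\ge w_z\}$, which is at most the stated supremum. The other $z$ contribute nothing.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{p1}}
\begin{proof}
For finite $L$, apply Lemma \ref{label} with $I=\mathcal R$, write $z_g=\iota(g)$, and define
\[
U_L(f,g)=\one+(L+1)\big(z_g(f)-\one\big).
\]
For $L=\infty$, take $I=\{1,2,\dots\}\times\mathcal R$, write $\iota(g)=(k_g,z_g)$, and replace $L+1$ by $k_g$. The members of $\mathcal R$ are bounded strict rules. So $U_L$ is admissible with liability $L$, and each $U_L(\cdot,g)$ is bounded.

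(a) Write $C=\one+(L+1)(X-\one)$ by Lemma \ref{basic}(i). Every member of $\mathcal R$ is selected by some report of the rival. Lemma \ref{approx}, applied to $X(\cdot,g)$, therefore gives
\[
\inf_{g'}\int E^pU_L(f,g')\dd\xi(f)\le\int E^pC(f,g)\dd\xi(f)
\]
for all $p$, $g$ and $\xi$. Take the infimum over $g$ and $p\in\Theta$, and then the supremum over $\xi$.

(b) By Proposition \ref{p2}(b), whose proof does not use the present proposition, there is an integer $L>L^*(\Theta)$. Each map $U_L(\cdot,g)$ equals some $U_\infty(\cdot,g')$. Hence $V_{U_\infty}(\Theta)\le V_{U_L}(\Theta)\le0$.

(c) Fix $p\in\Theta$, $g$ and $\xi$. The convex set $\Theta$ contains arbitrarily short nondegenerate segments ending at $p$. So there are $q_j\in\Theta$ with $q_j\to p$ and $\iota(q_j)=\iota(g)$. Since $U_L(\cdot,g)$ is bounded,
\[
\int E^{q_j}U_L(f,q_j)\dd\xi(f)=\int E^{q_j}U_L(f,g)\dd\xi(f)\longrightarrow\int E^pU_L(f,g)\dd\xi(f).
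\]
Therefore $W_{U_L}(\Theta)=V_{U_L}(\Theta)$.

For the last assertion, let $C$ be admissible and let $g$ have full support. The map $C(\cdot,g)$ is bounded below, and $E^gC(f,g)\le E^gC(g,g)$, so it is also bounded above. Hence there is an integer $N$ such that $\sup_f\|C(f,g)\|_\infty\le N$ for infinitely many $g$. Two of these satisfy $0<\|g-g'\|_1<1/(2N)$. The report $g'$ yields $E^{g'}C(g',g')\ge1$ and
\[
E^gC(g',g)\ge E^{g'}C(g',g)-N\|g-g'\|_1>\tfrac12.
\]
So $\{g,g'\}$ does not reject $C$ firmly.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{p2}}
\begin{proof}
Write $K=L+1$ and $\rho=\rho(\Theta)$.

(a) Choose $\theta\in(0,\eta)$ and $\gamma\in(0,1)$ with $(1-\gamma)K\theta>2$, and put $\kappa=(\eta-\theta)/n$. Let $C$ be the contract obtained from $X^{\theta,\kappa}$ in Lemma \ref{basic}(ii). Given $\xi$, draw $f$ from it and let $h=(1-\theta)f-\kappa\one$. The coordinates of $h$ sum to $1-\eta$. If $\delta(\Theta)>\eta$ or $\rho>3\eta$, Lemma \ref{overlap} provides $p\in\Theta$ with $\Pr(h\le p)\le1/2$. By \eqref{book},
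\[
\int E^pC(f,p)\dd\xi(f)\le1-(1-\gamma)K\theta/2<0.
\]

(b) For the upper bound, let $\eta$ increase to $\delta(\Theta)$ or to $\rho/3$ in (a). The lower bound is trivial if $\rho=1$. Otherwise the forecast $f=m/(1-\rho)$ has $v(f,p)\le\rho$ for every $p\in\Theta$. Lemma \ref{basic}(iii) gives $V_C(\Theta)\ge1-K\rho$, so rejection requires $K\ge1/\rho$. This argument does not use \eqref{IC}.

(c) For $t\in(a,b)$ let $H(t)=\ell_a^+(t)\ell_b^-(t)/(\ell_a^+(t)+\ell_b^-(t))$. Then
\[
K^*:=\inf_{a<t<b}\frac1{H(t)}=2+\inf_{a<t<b}\left(\frac a{t-a}+\frac{1-b}{b-t}\right)=2+\frac{(\sqrt a+\sqrt{1-b})^2}{b-a}.
\]
The claimed value of $L^*(\Theta)$ is $K^*-1$.

Suppose $K>K^*$. Choose $t$ and $\gamma$ with $(1-\gamma)KH(t)>1$, and take the scheme of Lemma \ref{price}(i). If $f(1)\ge t$ has probability $q$ under $\xi$, the larger of the expected losses at $a$ and at $b$ is at least
\[
\max\{q\,\ell_a^+(t),(1-q)\,\ell_b^-(t)\}\ge H(t).
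\]
Lemma \ref{basic}(ii) now gives an admissible contract with liability $K-1$ that $\Theta$ rejects.

Suppose $K<K^*$. The function $F=\ell_a^+/(\ell_a^++\ell_b^-)$ is continuous and nondecreasing on $(a,b)$, with values in $[0,1]$. Let $\xi$ be the distribution on $[a,b]$ whose distribution function equals $F$ on $(a,b)$; it may have atoms at the endpoints. For $a<t<b$,
\[
\ell_a^+(t)\,\xi([t,1])=\ell_b^-(t)\,\xi([0,t])=H(t)\le1/K^*.
\]
The bound on the first expression extends to $t=b$ by taking limits, and to $t>b$ trivially. By Lemma \ref{price}(ii), every rule $x$ satisfies $\int E^ax\dd\xi\ge1-1/K^*$. Exchanging the two states gives the same inequality at $b$, and linearity gives it at every $p\in[a,b]$. By Lemma \ref{basic}(i), every admissible $C$ with liability $K-1$ has $V_C(\Theta)\ge1-K/K^*>0$.

If $a+b=1$, the formula gives $K^*=2/(b-a)=2/\delta(\Theta)$.

(d) The lower bound was proved in (b). For the construction, let $s$ be the first state that minimizes $g(s)/f(s)$ among those with $f(s)>0$, and put $C(f,g)=Ke_s/f(s)-L\one$. This contract has liability $L$, and
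\[
E^fC(f,g)=1,\qquad E^pC(f,p)=1-Kv(f,p).
\]
Since $v(f,p)>0$ for $f\ne p$, it satisfies \eqref{IR} and the weakened form of \eqref{IC}.

We have $m(s)\ge(1-v(f,p_s))f(s)$, so $\rho\le\sum_sf(s)v(f,p_s)$. Multiplying by $1-v(f,\bar p)$ gives
\[
\rho\,\big(1-v(f,\bar p)\big)\le\sum_s\bar p(s)\,v(f,p_s).
\]
Given $\xi$, put $\ell=\sup_{p\in\Theta}\int v(f,p)\dd\xi(f)$. Integration yields $\rho(1-\ell)\le\ell$, that is, $\ell\ge\rho/(1+\rho)$. Thus $W_C(\Theta)\le1-K\rho/(1+\rho)$, which is nonpositive when $L\ge1/\rho$.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{p3}}
\begin{proof}
\emph{Upper bound.} Let $K=L+1>e^3$, and set
\[
\gamma=\frac1{\ln K},\quad\tau=\frac\gamma K,\quad\kappa=\frac{\tau^2}n,\quad c=\frac1{1-3\tau K},\quad K'=\frac{cK\ln(1/\tau)}{1-\gamma}.
\]
Then $K'=(1+o(1))K\ln K$, and $K'$ does not depend on $S$. The average
\[
X=\frac1{\ln(1/\tau)}\int_\tau^1X^{\theta,\kappa}\,\frac{\mathrm d\theta}\theta
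\]
is a scheme. Let $D_L$ be the contract with liability $K'-1$ obtained from $X$ and $\gamma$ in Lemma \ref{basic}(ii). Let $f^\circ$ be $f$ conditioned on the set $\{s:f(s)\ge\tau/n\}$, which has probability at least $1-\tau$ under $f$.

Fix $f$ and $p$, and let $w$ be the least $\theta\in[0,1]$ with $(1-\theta)f\le p+\kappa\one$. By \eqref{book},
\[
\lambda_X(f,p)\ge\frac{w-\tau}{\ln(1/\tau)}.
\]
On the support of $f^\circ$ we have $\kappa\le\tau f(s)$ and $f(s)\ge(1-\tau)f^\circ(s)$, so
\[
p(s)\ge(1-w-\tau)^+f(s)\ge(1-w-2\tau)f^\circ(s).
\]
Hence $v(f^\circ,p)\le w+2\tau$. Since $1+3\tau cK=c$,
\[
E^pD_L(f,p)\le1-cK\big(v(f^\circ,p)-3\tau\big)=c\big(1-Kv(f^\circ,p)\big).
\]
Lemma \ref{basic}(iii) gives \eqref{dom}. Setting $g=p$ and integrating against $\mu$ shows that $D_L$ is rejected under every $L$-screenable prior.

\emph{Lower bound.} Fix $\varepsilon\in(0,1)$ and let $K=L+1>8/\varepsilon$. Put $a=1/2$ and $J=[4/(\varepsilon K),1/2]$. For $w\in J$ let
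\[
b_w=\frac a{1-w},\qquad q_w=\frac{1+\varepsilon}{Kw}<\frac\varepsilon{1+\varepsilon}.
\]
Let $\mu_w$ give probability $q_w$ to the odds $a$ and the rest to the odds $b_w$.

We first show that $\mu_w$ is $L$-screenable. Drop the subscripts, and use Lemma \ref{price}(i) with $t=a+(1-q)(b-a)$. Both $t$ and $1-t$ are less than $b$, and $w=(b-a)/b$. So $\ell_a^+(t)\ge(1-q)w$ and $\ell_b^-(t)\ge qw$. Under $\mu_w$, every report therefore has expected loss at least
\[
q(1-q)w=\frac{(1+\varepsilon)(1-q)}K>\frac1K.
\]
Lemma \ref{basic}(ii), with a small enough $\gamma$, gives the required contract.

Now suppose that an admissible contract with liability $K''-1$ is rejected under all the priors $\mu_w$. Write it as $\one+K''(X-\one)$, and put $T(w)=1-E^aX(b_w,a)$. Under $\mu_w$ the report $b_w$ earns at least $1-q_wK''T(w)$. Consequently
\[
T(w)\ge\frac{Kw}{(1+\varepsilon)K''}\qquad(w\in J).
\]
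Apply Lemma \ref{price}(ii) to the rule $X(\cdot,a)$, with $\nu$ the image under $w\mapsto b_w$ of the measure $w^{-2}\dd w$ on $J$. Since $\ell_a^+(b_w)=w$, the supremum in that lemma is at most one. Thus
\[
1\ge\int_J\frac{T(w)}{w^2}\dd w\ge\frac K{(1+\varepsilon)K''}\ln\frac{\varepsilon K}8.
\]
It follows that $\Lambda(L)+1\ge K\ln(\varepsilon K/8)/(1+\varepsilon)$ for every $S$. Let $L\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\end{document}
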